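# The Minimum Number of Distance Constraints for Target Enclosing Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based target enclosing places $N$ agents on a circle around a target and usually fixes their angular pattern by an isostatic graph with $2N-1$ edges. This article shows that this number is not minimal when the graph may be chosen freely. For almost every angular pattern, the least number of distance constraints that make the formation rigid is exactly $\min\{2N-1,\lceil(7N+2)/4\rceil\}$, which is below $2N-1$ for all $N\ge10$. For $N\ge6$, one explicit graph of this size is rigid for every pattern, and one more edge makes it globally rigid for almost every pattern. The lower bound rests on a sharp result for Kalai's two-dimensional hyperconnectivity matroid: a circuit on $n\ge3$ vertices has at least $(7n-6)/4$ edges, with equality only for iterated 2-sums of $K_{3,3}$. Finally, the prescribed performance law of Zheng, Hao and Liu is shown to converge locally on the new graphs, for suitably small parameters and a target whose speed is bounded and bounded away from zero.

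## I. Introduction

In a target enclosing task, a multi-agent system (MAS) surrounds a target at a given radius and with given separation angles. Describing this pattern by distances is convenient, because interaction ranges and collision thresholds are also distances. In [2], the target was treated as a vertex of a minimally and infinitesimally rigid, or *isostatic*, framework. In [3], prescribed performance control (PPC) was developed for such frameworks. Zheng, Hao and Liu [1] combined these ideas for unicycles, using a fan of $N$ radii and $N-1$ chords. Every edge is a distance that must be sensed and regulated, so it is natural to ask whether $2N-1$ edges are needed.

For $N+1$ generic points of the plane they are [4]. However, the agents of an enclosing formation lie on a conic, whatever the separation angles. On a conic, $K_{3,3}$ carries an equilibrium stress [5], and a stress can block motions that the rigidity matrix does not detect [6]–[8]. It has long been known that special configurations, such as regular polygons, can be made rigid with few edges in this way. The question here concerns arbitrary angles.

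The stresses of generic points on a conic are governed by Kalai's hyperconnectivity matroid $\mathcal H_2$ [9], [10]. Bernstein [11] characterized its independent graphs by the existence of certain orientations. Recently, Tyomkyn [12] proved that all connected cubic graphs other than $K_4$ and $K_{3,3}$ are independent, in $\mathcal H_2$ and in every 2-rigidity family. To our knowledge, neither the least size of a circuit of $\mathcal H_2$ on $n$ vertices nor the least size of a rigid graph on generic concyclic points has been determined.

The problem has three difficulties. *First*, a framework with fewer than $2N-1$ edges is never infinitesimally rigid, so the rank of its rigidity matrix does not decide rigidity. *Second*, a lower bound must cover all graphs, and Laman's count does not describe $\mathcal H_2$. *Third*, the convergence proof in [1] needs a rigidity matrix of full row rank, which a stress excludes. The contributions are as follows.

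- For $N\ge6$ we construct a graph with $\lceil(7N+2)/4\rceil$ edges that is rigid for every pattern. One more edge removes all flip ambiguities for almost every pattern (Theorem 1).
- We determine the sparsest circuits of $\mathcal H_2$ (Theorem 2). We deduce that, for almost every pattern, no rigid graph has fewer than $\min\{2N-1,\lceil(7N+2)/4\rceil\}$ edges (Theorem 3).
- We prove local convergence of the control law of [1] on the new graphs, for small parameters and a target speed bounded above and away from zero (Theorem 4).

*Notations:* Graphs have no loops. The auxiliary graphs of Sections II and V may have parallel edges, and a *digon* consists of two vertices joined by two edges. For a graph $G=(\mathcal V,\mathcal E)$, define the *potential*
$$\rho(G)=7|\mathcal V|-4|\mathcal E|.$$
For $X\subseteq\mathcal V$, $G[X]$ is the induced subgraph and $\rho(X)=\rho(G[X])$. Subgraphs need not be induced. Any two subgraphs satisfy
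$$\rho(D\cup D')+\rho(D\cap D')=\rho(D)+\rho(D').\tag{1}$$
We write $p_{ij}=p_i-p_j$, and $\|\cdot\|$ is the Euclidean norm.

Sections II and III give the preliminaries and the problem. Section IV constructs the frameworks, and Section V proves that they are optimal. Section VI treats the closed-loop system, Section VII gives an example, and Section VIII concludes.

## II. Preliminaries

### A. Rigid Graph Theory

A framework $(G,p)$ assigns a point $p_i\in\mathbb R^2$ to each vertex. It is *rigid* if every configuration near $p$ with the same edge lengths is congruent to $p$. It is *globally rigid* if this holds for all planar configurations with those edge lengths. The rigidity matrix $R(p)$ is half the Jacobian of the squared edge lengths. On $n\ge2$ vertices its rank is at most $2n-3$.

Edge weights $\omega$ are *in equilibrium* at $i$ if $\sum_j\omega_{ij}p_{ij}=0$. They form a *stress* if this holds at every vertex, that is, if $\omega^TR(p)=0$. A framework is *stress-free* if its only stress is zero. It is *minimally stressed* if its stresses are the multiples of one stress that is nonzero on every edge.

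The forces produced by any edge weights have zero sum and zero total torque. This gives the following fact.

**(F)** If weights are in equilibrium except at two vertices $\alpha,\alpha'$ with $p_\alpha\ne p_{\alpha'}$, then a suitable weight on a new edge $\alpha\alpha'$ completes them to a stress.

### B. Frameworks on a Circle

Fix a circle. Let $s(G)$ be the least dimension of the stress space over all placements of the vertices on this circle, with coincident points allowed. An injective placement is *generic* if it attains this minimum for every graph on the given vertex set. Minors of $R(p)$ are analytic in the angles, so generic placements are dense.

A graph is *dependent* if $s(G)>0$. A *circuit* is a dependent graph with no dependent proper subgraph. It is minimally stressed at every generic placement. The only circuit on two vertices is the digon. Every other circuit is simple and has minimum degree at least three, since no three points of a circle are collinear. By [10, Theorems 1.1 and 2.2] and projective invariance, the simple circuits are exactly the circuits of $\mathcal H_2$.

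Suppose that two graphs share exactly two vertices $\alpha,\alpha'$, and that each has an edge $\alpha\alpha'$. Their *2-sum* is their union with these two edges deleted. Its potential is the sum of their potentials minus $6$. A *hexagon tree* is either $K_{3,3}$ or a 2-sum of two hexagon trees.

### C. Useful Lemmas

**Lemma 1** ([5]). *A framework of $K_{3,3}$ with no three collinear points has a nonzero stress if and only if its six points lie on a conic.*

**Lemma 2** ([6]). *Let $p$ be the vertices of a strictly convex polygon. Let $\omega$ be a stress that is positive on all sides and nonpositive on all diagonals. Then $\sum\omega_{ij}\|x_{ij}\|^2\ge0$ for every configuration $x$, with equality if and only if $x$ is an affine image of $p$.*

**Lemma 3.** *A hexagon tree $G$ is bipartite and has $\rho(G)=6$. For every vertex $u$, the graph $G-u$ contains $K_{2,3}$.*

*Proof:* All three claims hold for $K_{3,3}$, and the first two pass to 2-sums. Let $G$ be the 2-sum of $G_1$ and $G_2$ along $\alpha\alpha'$. By symmetry, assume $u\in G_1$ and $u\ne\alpha'$. Then $G-u$ contains $G_2-\alpha$, which contains $K_{2,3}$ by induction. ∎

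## III. Problem Formulation

Consider agents $1,\dots,N$, with $N\ge3$, and a target $0$. As in [1], a *pattern* is a vector $\boldsymbol c=[c_{12},\dots,c_{N1}]$ of separation angles in $(0,\pi)$ with sum $2\pi$. For a radius $r>0$, the desired configuration is
$$p_0^*=0,\qquad p_i^*=r[\cos\varphi_i,\ \sin\varphi_i]^T,$$
where $\varphi_1=0$ and $\varphi_{i+1}=\varphi_i+c_{i,i+1}$. "Almost every pattern" refers to Lebesgue measure in $(\varphi_2,\dots,\varphi_N)$.

**Problem 1.** Find the least number of edges of a simple graph $G$ on $\{0,\dots,N\}$ such that $(G,p^*)$ is rigid.

We show that, for almost every pattern, the answer is
$$m^*(N)=\min\left\{2N-1,\ \left\lceil\frac{7N+2}{4}\right\rceil\right\}.\tag{2}$$
For $N\le9$ this equals $2N-1$ and is attained by the fan of [1].

**Remark 1.** The agents move freely in the plane, so the edges alone must hold them on the circle. Problem 1 does not require every agent to be adjacent to the target. Under that requirement, which is imposed in [1], the fan is optimal, because the edges between agents must form a connected graph.

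## IV. Sparse Formation Frameworks

We first compute the stress of one inscribed hexagon. We then chain hexagons so that the stresses on their shared edges cancel, which is a standard device for tensegrities.

### A. The Stress of an Inscribed Hexagon

The six sides and three long diagonals of a hexagon form $K_{3,3}$. The next lemma is known (see [5], [7]), and we include a direct proof.

**Lemma 4.** *Any six distinct points in cyclic order on a circle carry a stress of $K_{3,3}$ that is positive on the sides and negative on the long diagonals.*

*Proof:* In complex notation, write the points as $p_i=ra_i^2$ with $a_i=e^{\mathrm i\psi_i}$ and $\psi_1<\dots<\psi_6<\psi_1+\pi$. Then $a_3$ is a positive combination of $a_1,a_5$, and $a_4$ is a positive combination of $a_2,a_6$. Hence
$$\sum_{i\text{ odd}}\lambda_ia_i=\sum_{j\text{ even}}\lambda_ja_j=0$$
for some real $\lambda_3,\lambda_4<0$ and $\lambda_1,\lambda_2,\lambda_5,\lambda_6>0$. For odd $i$ and even $j$, set $\omega_{ij}=\lambda_i\lambda_j/\sin(\psi_j-\psi_i)$. Then
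$$\omega_{ij}(p_j-p_i)=2\mathrm ir(\lambda_ia_i)(\lambda_ja_j),$$
which sums to zero over either index. The sine has the sign of $j-i$, so the negative weights are exactly those on $\{1,4\}$, $\{2,5\}$ and $\{3,6\}$. ∎

### B. Construction and Rigidity

Let $N\ge6$ and $b=\lfloor(N-2)/4\rfloor$. The graph $G_N$ is built as follows.

1. Take the sides and long diagonals of the hexagons $B_1=(1,2,3,4,5,6)$ and
$$B_k=(4k-5,\ 4k-2,\ 4k-1,\ 4k,\ 4k+1,\ 4k+2),\qquad 2\le k\le b.$$
2. For $1\le k<b$, delete the edge $\{4k-1,4k+2\}$. It is a long diagonal of $B_k$ and a side of $B_{k+1}$.
3. Join the target to agents $1$ and $2$. Join each agent $i>4b+2$ to $i-2$ and $i-1$.

The number of edges is
$$9b-2(b-1)+2+2(N-4b-2)=2N-b=m^*(N).$$
The graph contains the path $1,2,\dots,N$, and adjacent agents differ in index by at most seven.

The *blocks* $B_0,\dots,B_\ell$ are, in order, the triangle $B_0=\{0,1,2\}$, the hexagons, and the triangles $\{i-2,i-1,i\}$ for $i>4b+2$. Consecutive blocks share two vertices. Every block contains three edges of $G_N$ with different directions. In the hexagon $B_k$, these are the edges at vertex $4k$.

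By Lemma 4, the stresses of $B_k$ and $B_{k+1}$ have opposite signs on their deleted edge. Scale them successively by positive factors so that these weights cancel. Their sum $\omega$, extended by zero, is a stress of $(G_N,p^*)$. Define
$$W(x)=\sum_{ij\in\mathcal E(G_N)}\omega_{ij}\|x_{ij}\|^2 .$$
This is the sum of the corresponding forms of the full hexagons. By Lemma 2, $W\ge0$, and $W(x)=0$ exactly when $x$ is an affine image of $p^*$ on every block. For triangles the latter condition is automatic.

**Theorem 1.** *Let $N\ge6$.*

*i. For every pattern, $(G_N,p^*)$ is rigid.*

*ii. For every pattern, $R(p^*)x=0$ and $W(x)=0$ imply that $x$ is an infinitesimal Euclidean motion. Thus the framework is prestress stable in the sense of [8].*

*iii. For almost every pattern, adding the edge $\{0,N\}$ makes the framework globally rigid.*

*Proof:* Let $p$ have the same edge lengths as $p^*$. Then $W(p)=W(p^*)=0$, so on each block $p_i=Ap_i^*+a$ for some $A$ and $a$. The quadratic form $A^TA-I$ vanishes in three directions, so it is zero. Therefore $p=T_kp^*$ on $B_k$ for an isometry $T_k$. Since consecutive blocks share two points,
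$$T_k=T_{k-1}F_k^{\epsilon_k},\qquad\epsilon_k\in\{0,1\},$$
where $F_k$ is the reflection in the line through the desired positions of the shared pair. If $p$ is near $p^*$, all $T_k$ preserve orientation and hence coincide. This proves i.

In ii, $x$ is again affine on each block, and now $A+A^T$ vanishes in three directions. So $x$ is an infinitesimal Euclidean motion on each block. Two such motions that agree at two points are equal, which proves ii.

For iii, take $T_0$ to be the identity and fix a nonzero sequence $(\epsilon_k)$. Put $z_k=T_k^{-1}(0)$, so that $z_0=0$ and $z_k=F_k^{\epsilon_k}z_{k-1}$. Let $n_k$ be the larger index in $B_{k-1}\cap B_k$. Then $2=n_1<\dots<n_\ell<N$, and $z_k$ depends only on the angles up to $\varphi_{n_k}$.

Suppose that $\epsilon_k=1$ and $z_k=0$. If $z_{k-1}=0$, the axis of $F_k$ passes through the origin. Otherwise it is the perpendicular bisector of $0$ and $z_{k-1}$. Given the earlier angles, either condition leaves at most two values for $\varphi_{n_k}$. Applying Fubini's theorem at the last $k$ with $\epsilon_k=1$ shows that $z_\ell\ne0$ for almost every pattern.

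The new edge requires $\|p_N^*-z_\ell\|=r$. When $z_\ell\neq0$, this leaves at most two values for $\varphi_N$. Hence each of the finitely many nonzero sequences $(\epsilon_k)$ is excluded for almost every pattern. ∎

## V. Analysis of the Minimum Number of Edges

We first bound the size of a circuit, and then pass from stresses to finite motions. The first part uses the potential method that Kostochka and Yancey [14] applied to color-critical graphs.

### A. Three Reductions

**Lemma 5** (Splitting; cf. [12, Lemma 5.2]). *Let $(G,p)$ be minimally stressed, with $p$ injective. Suppose that $G$ is the union of edge-disjoint subgraphs $H_1,H_2$, each with an edge, whose common vertices are $\alpha,\alpha'$. Then each $H_i+\alpha\alpha'$ is minimally stressed at $p$.*

*Proof:* By (F), the restriction of the stress to $H_i$ extends to a stress of $H_i+\alpha\alpha'$. Since $H_i$ is stress-free, the new weight is nonzero and this stress is unique up to scale. ∎

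**Lemma 6** (Collapsing). *Let $G$ be a circuit, $X$ a proper subset of its vertices, and $\phi:X\to\{\alpha,\alpha'\}$ a surjection. Form $G_\phi$ by deleting the edges inside $X$, identifying vertices according to $\phi$, and adding one edge $\alpha\alpha'$. Then $G_\phi$ is dependent.*

*Proof:* A generic placement of $G_\phi$ induces a placement of $G$. Approximate the latter by generic placements of $G$. Normalize their stresses so that the restriction to the edges not inside $X$ has norm one. A subsequence of these restrictions converges to nonzero weights on $G_\phi-\alpha\alpha'$, which are in equilibrium except at $\alpha,\alpha'$. Now apply (F). ∎

**Lemma 7** (Merging; [10, Proposition 4.11], [13]). *Let $x,y$ be nonadjacent vertices of a simple graph $G$, with distinct common neighbors $u,u'$. Form $G'$ by identifying $x,y$ to a vertex $*$ and deleting one copy of each of the doubled edges $*u$ and $*u'$. Then $s(G')\ge s(G)$.*

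*Proof:* Place $G'$ generically, and put both $x$ and $y$ at the position of $*$. Adding the weights of each doubled pair maps stresses of $G$ to stresses of $G'$. A stress in the kernel is supported on the cycle $xuyu'$. It vanishes, because the two edges at $x$, and the two at $y$, are not parallel. So the map is injective. ∎

### B. The Sparsest Circuits

**Theorem 2.** *Every circuit $G$ satisfies $\rho(G)\le6$, that is,*
$$|\mathcal E|\ge\frac{7|\mathcal V|-6}{4}.$$
*If equality holds, then $G$ is a digon or a hexagon tree.*

*Proof:* Suppose that some circuit with $\rho\ge6$ is neither a digon nor a hexagon tree. Choose one, $G$, with the least number $n$ of vertices. Then the theorem holds for all circuits with fewer vertices.

The graph $G$ is simple and has minimum degree at least three. From $3n/2\le|\mathcal E|\le(7n-6)/4$, we see that $n\ge6$ and that some vertex has degree three.

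*Step 1: $G$ is 3-connected.* Otherwise $G$ has a separation along two vertices. By Lemma 5, it is the 2-sum of two smaller circuits $G_1,G_2$, each with at least three vertices. Then
$$6\le\rho(G)=\rho(G_1)+\rho(G_2)-6\le6.$$
So $G_1$ and $G_2$ are hexagon trees, and so is $G$, a contradiction.

*Step 2: every vertex set $X$ with $3\le|X|<n$ has $\rho(X)\ge\rho(G)+5$.* Otherwise choose a largest such set $X$ with $\rho(X)\le\rho(G)+4$. Let $U$ be a component of $G-X$. By Step 1, $U$ has three distinct neighbors $x,x',x''\in X$.

Let $\phi:X\to\{\alpha,\alpha'\}$ be any map that is nonconstant on $\{x,x',x''\}$. Let $K$ be the subgraph of $G_\phi$ formed by the edge $\alpha\alpha'$. By Lemma 6, $G_\phi$ contains a circuit $C$, and $\rho(C)\le6$ by minimality. The circuit $C$ has a vertex outside $K$. It also meets $K$, since otherwise it would be a proper subgraph of $G$.

Let $\widehat C\subseteq G$ consist of $G[X]$ and the vertices and edges of $C$ that are not in $K$. As $\rho(C\cap K)\ge7$,
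$$\rho(\widehat C)=\rho(X)+\rho(C)-\rho(C\cap K)\le\rho(G)+3.\tag{3}$$
By the maximality of $X$, the subgraph $\widehat C$ contains every vertex of $G$. Each omitted edge would add $4$ to its potential, so $\widehat C=G$.

Thus $C$ contains every edge of $G_\phi$ except possibly $\alpha\alpha'$. In particular, it contains both $\alpha$ and $\alpha'$. So $\rho(C\cap K)$ is $10$ if $C$ contains $\alpha\alpha'$, and $14$ if not. The equality in (3) gives
$$6\ge\rho(C)\ge\rho(C\cap K)-4.$$
Hence $C=G_\phi$ and $\rho(C)=6$. Therefore $G_\phi$ is a hexagon tree, and it is bipartite.

Now fix a path from $x$ to $x'$ through $U$. Choosing $\phi(x)=\phi(x')\ne\phi(x'')$ shows that its length is even. Choosing $\phi(x)\ne\phi(x')$ shows that its length is odd. This contradiction completes Step 2.

It follows that every proper subgraph $D$ of $G$ with at least three vertices satisfies
$$\rho(D)\ge10,\qquad\text{and}\qquad\rho(D)\ge11\ \text{ if $D$ omits a vertex.}\tag{4}$$
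A triangle has potential $9$, so $G$ has no triangle.

*Step 3: $G$ contains no $K_{2,3}$.* Suppose that it contains one, with vertex set $X=\{x,y\}\cup\{z_1,z_2,z_3\}$. Since $\rho(K_{2,3})=11$, Step 2 gives $\rho(G)=6$ and $G[X]=K_{2,3}$.

Merge $z_1,z_2$ by Lemma 7, using the common neighbors $x,y$. Then $G[X]$ becomes the 4-cycle $Z=(x,*,y,z_3)$. The merged graph contains a circuit $C$ with $\rho(C)\le6$. This circuit contains $*$, since otherwise it would be a proper subgraph of $G$.

Let $\widehat C\subseteq G$ consist of $G[X]$ and the vertices and edges of $C$ that are not in $Z$. Then
$$\rho(\widehat C)=11+\rho(C)-\rho(C\cap Z)\le10.$$
By (4), $\widehat C$ contains every vertex. If it omits $j$ edges, then $\rho(\widehat C)=6+4j$, and so
$$\rho(C\cap Z)+4j\le11.\tag{5}$$

Every subgraph of $Z$ containing both $*$ and $z_3$ has potential at least $12$. Hence $z_3\notin C$. But $z_3$ has an edge leaving $X$, and this edge is omitted from $\widehat C$. Now (5) forces $j=1$ and $C\cap Z=\{*\}$. Therefore exactly one edge leaves $X$ at $z_3$, and none leaves at $x$ or $y$.

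By symmetry, exactly one edge leaves $X$ at each $z_i$. Thus $\rho(\mathcal V\setminus X)=6-11+12=7$. Two vertices have potential at least $10$, so by (4) the set $\mathcal V\setminus X$ is a single vertex. Then $G=K_{3,3}$, a contradiction.

*Step 4: $G$ has no vertex of degree three.* Let $v$ have exactly the neighbors $x,y,z$. Add a clone $v'$ with the same neighbors, as in [12, Lemma 3.3]. The new graph contains two different copies of $G$, so it has $s\ge2$.

Merge $x,y$ by Lemma 7, using the common neighbors $v,v'$. These two vertices now have degree two, carry no stress, and can be deleted. Hence the graph $G'$ obtained from $G-v$ by identifying $x,y$ to $*$, keeping all edges, satisfies
$$s(G')\ge2.\tag{6}$$

For a subgraph $D\subseteq G'$ containing $*$, form $\widehat D\subseteq G$ by splitting $*$ back into $x,y$ and adding $v$ with its edges to the vertices present. Then
$$\rho(\widehat D)=\begin{cases}\rho(D)+6,&z\notin D,\\ \rho(D)+2,&z\in D.\end{cases}\tag{7}$$
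Let $\mathcal D$ be the family of subgraphs of $G'$ that contain $*$ but not $z$. It is closed under unions and intersections. By (4) and (7), all its members have potential at least $5$.

Let $C$ be any circuit in $G'$. It contains $*$ and has $\rho(C)\le6$. By (6), $C\ne G'$, so $\widehat C\ne G$. If $z\in C$, then (7) gives $\rho(\widehat C)\le8$, contrary to (4). Hence $C\in\mathcal D$ and $\rho(C)\in\{5,6\}$.

If $\rho(C)=6$, then $C$ is a digon. Indeed, $C-*$ is a subgraph of $G$, so Lemma 3 and Step 3 exclude hexagon trees. Each digon of $G'$ comes from a common neighbor of $x,y$ other than $v$. By Step 3 there is at most one such neighbor. So all circuits of $G'$, with at most one exception, have potential $5$.

By (1), intersecting a member of $\mathcal D$ with a member of potential $5$ does not increase its potential. Therefore the intersection of all circuits of $G'$ has potential at most $6$. It contains $*$, and a nonempty edgeless graph has potential at least $7$. So the intersection contains an edge $e$. Then $G'-e$ contains no circuit, which gives $s(G')\le1$ and contradicts (6).

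Since $G$ does have a vertex of degree three, the theorem follows. ∎

**Remark 2.** The bound is sharp for every $n\equiv2\pmod4$. By (F), the stresses of a 2-sum correspond to pairs of stresses of the summands with opposite weights on the deleted edge. So every hexagon tree is a circuit. The case of two hexagons is a known example in bipartite rigidity [13].

Theorem 2 also shows that a graph is $\mathcal H_2$-independent whenever each nonempty vertex set $X$ spans at most $\frac74(|X|-1)$ edges. A cubic graph on $n$ vertices has $\rho=n$, so the only cubic circuits are $K_4$ and $K_{3,3}$. Thus, for $\mathcal H_2$, the theorem extends the result of [12] from cubic graphs to arbitrary degrees and the optimal density. It makes no claim about other 2-rigidity families.

### C. From Circuits to Finite Motions

Two issues remain: the target is not on the circle, and a stressed framework may or may not be rigid. We handle the second by moving dense vertex sets as rigid bodies.

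Let $\mathcal P$ be a partition of $\{0,\dots,N\}$. A *$\mathcal P$-stress* is a weighting of the edges between different parts that exerts zero total force and torque on each part. With $\hat p_i=[p_i^T,1]^T$, this means
$$\sum_{i\in X,\ j\notin X}\omega_{ij}\,\hat p_i\times\hat p_j=0\qquad\text{for all }X\in\mathcal P.\tag{8}$$
For the partition into single vertices, a $\mathcal P$-stress is an ordinary stress.

**Lemma 8.** *Suppose that $G$ has no nonzero $\mathcal P$-stress at some configuration with all agents on the circle and the target in the closed disk. Then the same holds at $p^*$ for almost every pattern.*

*Proof:* The hypothesis is a full-rank condition, so it persists when the target is moved slightly into the open disk. The projective maps preserving the disk act transitively on its interior, so one of them sends the target to the center. After a rotation we also have $\varphi_1=0$.

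Such a map sends $\hat p_i$ to $\lambda_iA\hat p_i$, with $\lambda_i\ne0$ and $A$ invertible. It preserves (8) under the substitution $\omega_{ij}\mapsto\omega_{ij}/(\lambda_i\lambda_j)$. Hence some minor that certifies full rank at $p^*$ is a nonzero analytic function of $(\varphi_2,\dots,\varphi_N)\in\mathbb R^{N-1}$. Its zero set has measure zero. ∎

**Theorem 3.** *Let $N\ge3$. For almost every pattern, every graph $G$ such that $(G,p^*)$ is rigid has at least $m^*(N)$ edges. Hence (2) solves Problem 1 for almost every pattern.*

*Proof:* Discard the null sets of Lemma 8 for the finitely many pairs $(G,\mathcal P)$ to which it applies. Let $G$ have $m<m^*(N)$ edges. Then $m\le2N-2$ and $\rho(G)\ge6$.

The configurations congruent to $p^*$ form a three-dimensional manifold. So it suffices to find a manifold of dimension at least four through $p^*$ on which all edge lengths are constant.

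*Case 1: some nonempty proper vertex set $X$ has $\rho(X)\le6$.* Then $|X|\ge2$. Contract $X$ to one vertex, deleting its inner edges and keeping parallel edges. The result has at least two vertices and potential $\rho(G)-\rho(X)+7\ge7$.

Repeat this as long as some nonempty set has potential at most $6$. The total potential stays at least $7$, so such a set is always proper. We end with a graph $H$ on $h\ge2$ vertices in which all nonempty subgraphs have potential at least $7$. By Theorem 2, $s(H)=0$. In particular, $H$ has at most $2h-3$ edges.

Let $\mathcal P$ be the resulting partition. Place $H$ generically, and put all vertices of each part at the corresponding point. Any $\mathcal P$-stress there is a stress of $H$, so it is zero. By Lemma 8, there is no nonzero $\mathcal P$-stress at $p^*$.

Now move each part of $p^*$ by its own Euclidean motion. Some part has at least two points, so these configurations form a manifold of dimension at least $2h+1$. On this manifold, the squared lengths of the edges between parts have independent differentials at $p^*$, because a linear dependence is exactly a $\mathcal P$-stress. By the implicit function theorem, their level set has dimension at least $(2h+1)-(2h-3)=4$ near $p^*$.

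*Case 2: every nonempty proper vertex set has potential at least $7$.* Then so does every nonempty proper subgraph. By Theorem 2, either $s(G)=0$ or $G$ is a hexagon tree.

If $G$ is a hexagon tree, place it generically on the circle and move vertex $0$ slightly inward. All proper subgraphs remain stress-free, and no three points become collinear. If $G$ still had a nonzero stress, it would be minimally stressed. Repeated use of Lemma 5 would then give a stressed $K_{3,3}$ containing vertex $0$. The circle is the only conic through its other five points, so this contradicts Lemma 1.

In both situations Lemma 8 applies to the partition into single vertices, and $(G,p^*)$ is stress-free. So $R(p^*)$ has rank $m$, and the level set of the edge lengths has dimension $2N+2-m\ge4$ near $p^*$. ∎

**Remark 3.** Exceptional patterns exist. For even $N$, the sides and diameters of the regular $N$-gon carry a stress as in Lemma 2. With the edges $\{0,1\}$ and $\{0,2\}$, this classical framework is rigid and has $3N/2+2$ edges, which is below $m^*(N)$ for $N\ge8$.

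## VI. Analysis of the Closed-Loop System

Fix $N\ge6$, any pattern, and the graph $G_N$, with $m=m^*(N)$ edges. Let $q=\mathrm{col}(p_i-p_0)\in\mathbb R^{2N}$, with desired value $q^*$. Let $\Delta(q)$ be the distance from $q$ to the set of rotations of $q^*$ about the target. Define $\eta_{ij}=\|p_{ij}\|^2-\|p_{ij}^*\|^2$.

Let $M(q)$ be the rigidity matrix without the target's columns, and let $M^*=M(q^*)$. The analysis in [1] uses $MM^T\succ0$, which fails here because $\omega^TM^*=0$. For the plain gradient law, local convergence without infinitesimal rigidity is known [15]. For the PPC law we use the following substitute for the rank condition.

### A. Error Estimates

**Lemma 9.** *There are $\varepsilon_0,L>0$ such that, whenever $\Delta\le\varepsilon_0$,*
$$\Delta^2\le L\|\eta\|,\tag{9}$$
*and some $y\in\mathbb R^{2N}$ satisfies $\|y\|\le\Delta$ and $\|2M(q)y-\eta\|\le L\Delta\|\eta\|$.*

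*Proof:* After a rotation, assume that $x=q-q^*$ has norm $\Delta$. Then $x$ is orthogonal to the infinitesimal rotation of $q^*$. Write $x=x'+x''$ with $x'\in\ker M^*$ and $x''\perp\ker M^*$. Give all these vectors a zero target component, and let $Q(x,y)=\mathrm{col}(x_{ij}^Ty_{ij})$. Then
$$\eta=2M^*x''+Q(x,x),\qquad\omega^T\eta=W(x).$$
The first identity gives $\|x''\|=O(\|\eta\|+\Delta^2)$.

The vector $x'$ is also orthogonal to the infinitesimal rotation, so Theorem 1.ii gives $\|x'\|^2=O(W(x'))$. Since $W(x')\le2W(x)+2W(x'')$, we obtain $\Delta^2=O(\|\eta\|+\Delta^4)$. For small $\Delta$ this proves (9), and then $\|x''\|=O(\|\eta\|)$.

Finally, $y=(x+x'')/2$ has norm at most $\Delta$ and satisfies $2M(q)y=\eta+Q(x,x'')$. ∎

We decrease $\varepsilon_0$ so that $Lm\varepsilon_0\le1/2$.

### B. Boundedness and Convergence

The agents are unicycles, with $\dot p_i=v_i[\cos\theta_i,\sin\theta_i]^T$ and $\dot\theta_i=w_i$. The target obeys $\dot p_0=v_0$, and its velocity is available to all agents, as in [1]. We use the law of [1] with a common gain $k>0$ and symmetric bounds:
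$$\beta=(\beta_0-\beta_\infty)e^{-\gamma t}+\beta_\infty,\qquad\xi_{ij}=\frac{\eta_{ij}}{\beta},\qquad\sigma_{ij}=\frac{\xi_{ij}}{1-\xi_{ij}^2},$$
$$\tau_{ij}=\frac{(1+\xi_{ij}^2)\,\sigma_{ij}}{\beta\,(1-\xi_{ij}^2)^2},\qquad u=-kM^T\tau+\boldsymbol1_N\otimes v_0.$$
Here $\gamma>0$. The heading error is $e_{\theta_i}=\theta_i-\arg u_i$, the linear velocity is $v_i=\|u_i\|/\cos e_{\theta_i}$, and $w_i$ is the angular law of [1].

We use two facts from [1, Section V]. They hold as long as all $u_i\ne0$, provided the heading errors start within their prescribed bound, which is less than $\pi/2$. First, each $|e_{\theta_i}|$ is nonincreasing and reaches zero in fixed time. Second, $\mathrm{col}(\dot p_i)=(I+S)u$, where $S$ is skew-symmetric and $\|S\|=\max_i|\tan e_{\theta_i}|$.

**Theorem 4.** *Let $v_0$ be continuously differentiable, with $0<\underline v\le\|v_0\|\le\overline v$. Let $0<\varepsilon\le\varepsilon_0$ and $0<\beta_\infty<\beta_0<\varepsilon^2/(L\sqrt m)$. Fix initial positions with $\Delta<\varepsilon$ and $|\eta_{ij}|<\beta_0$ on all edges. If $k$ is sufficiently small, and then $\gamma$ and the initial heading errors are sufficiently small, the following hold.*

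*i. For all $t\ge0$, every $u_i$ is nonzero and every edge satisfies $|\eta_{ij}|<\beta$. The distance between any two vertices, adjacent or not, stays within $2\varepsilon$ of its desired value.*

*ii. $\Delta\to0$ as $t\to\infty$.*

*iii. $\dot p_i-v_0\to0$ for every agent.*

*Proof:* Let $V=\frac12\|\sigma\|^2$ and $\overline V=V(0)+1$. Consider the region where all $|\xi_{ij}|<1$, $V\le\overline V$ and $\Delta\le\varepsilon$. There the $|\xi_{ij}|$ are bounded away from $1$, so $\|M^T\tau\|\le\Gamma$ for a constant $\Gamma$ independent of $k$ and $\gamma$. Choose $k<\underline v/\Gamma$. Then each $\|u_i\|$ is bounded away from zero in this region.

Let $P=\tau^T\eta$. Termwise comparison gives $P\ge2V$. Each $\tau_{ij}$ is the same odd increasing function of $\eta_{ij}$, so
$$P\ge\|\tau\|_\infty\|\eta\|_\infty\ge\|\tau\|\|\eta\|/m.$$
With $y$ from Lemma 9,
$$2\varepsilon\|M^T\tau\|\ge2\tau^TMy\ge P-L\varepsilon\|\tau\|\|\eta\|\ge P/2.$$
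Thus $\|M^T\tau\|^2\ge aP^2$, where $a=1/(16\varepsilon^2)$.

Put $g=-\dot\beta/\beta\in[0,\gamma]$ and $\delta=\sqrt N\,\overline v\,\|S\|$. Since $S$ is skew-symmetric, two uses of Young's inequality give
$$\begin{aligned}\dot V&=-2k\|M^T\tau\|^2+2\tau^TMS(\boldsymbol1_N\otimes v_0)+gP\\&\le-kaP^2+gP+\frac{\delta^2}{k}\\&\le-2kaV^2+\frac{g^2}{2ka}+\frac{\delta^2}{k}.\end{aligned}\tag{10}$$

Choose $\gamma$ and $\delta(0)$ so that $\gamma^2/(2ka)+\delta(0)^2/k<2ka\overline V^2$. As $\delta$ is nonincreasing, $V$ cannot reach $\overline V$. By (9), $\Delta^2\le L\sqrt m\,\beta_0<\varepsilon^2$, so $\Delta$ cannot reach $\varepsilon$. The solution therefore stays in the region and exists for all time, which proves i.

Both $g$ and $\delta$ tend to zero, so (10) gives $V\to0$. Hence $\eta\to0$ and $\tau\to0$. Now ii follows from (9), and iii follows from $S\to0$. ∎

**Remark 4.** Saving edges has a cost. By (9), the shape error is bounded by the square root of the edge errors, whereas an isostatic framework gives a linear bound. No graph with fewer than $2N-1$ edges can improve this exponent. Such a framework has a nontrivial infinitesimal motion, and along it $\|\eta\|=O(\Delta^2)$.

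## VII. Example

The first saving occurs at $N=10$. The graph $G_{10}$ consists of

- the nine edges $\{i,i+1\}$, $1\le i\le9$;
- the seven chords $\{1,4\},\{2,5\},\{1,6\},\{3,8\},\{6,9\},\{7,10\},\{3,10\}$;
- the two target edges $\{0,1\},\{0,2\}$.

These 18 edges make the formation rigid for every pattern. The stresses of the two hexagons cancel on the pair $\{3,6\}$, whose distance is fixed although it is never measured.

Adding $\{0,10\}$ gives 19 edges, as many as the fan has. For almost every pattern, these 19 distances determine the formation up to congruence, whereas the fan can be folded along each of its eight inner radii. The table lists some further values.

| $N$ | 9 | 10 | 14 | 30 | 102 |
|---|---|---|---|---|---|
| Isostatic count $2N-1$ | 17 | 19 | 27 | 59 | 203 |
| Minimum $m^*(N)$ | 17 | 18 | 25 | 53 | 179 |

## VIII. Conclusion

For almost every angular pattern, a circular enclosing formation of $N$ agents needs exactly $\min\{2N-1,\lceil(7N+2)/4\rceil\}$ distance constraints to be rigid. Chains of inscribed hexagons save asymptotically one edge in eight, and the sharp bound for circuits of $\mathcal H_2$ shows that no graph saves more. The PPC law of [1] converges locally on these frameworks under the conditions of Theorem 4.

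Two questions are left open. For $N\ge6$ and almost every pattern, the minimum for global rigidity is $m^*(N)$ or $m^*(N)+1$, and we have not decided which. The corresponding count for agents on a sphere around a target in three dimensions also remains to be found.
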